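# The exact order of the remainder for the optimal error probability in asymmetric binary hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error probability of a test between two i.i.d. hypotheses when the other error probability is at most $e^{-n\delta}$. The finite-sample bounds of Nakiboğlu and of Lungu and Kontoyiannis locate its logarithm in an interval of constant length. We give explicit bounds whose gap tends to zero, for all mutually absolutely continuous hypotheses and without moment or smoothness assumptions. For non-lattice log-likelihood ratios we then derive all further terms of the expansion, and find a necessary and sufficient condition for the remainder to be $O(n^{-b})$. On an alphabet of size $k$ this remainder is never $o(n^{-(k-2)})$, and for almost every pair of hypotheses it is $O(n^{-(k-2)}(\log n)^s)$ precisely when $s>2$. The upper and lower bounds hold at every fixed admissible $\delta$.

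## 1 Introduction

### 1.1 Binary hypothesis testing

Throughout, $P\neq Q$ are mutually absolutely continuous probability measures on $(A,\mathcal A)$, with log-likelihood ratio $h=\log(dP/dQ)$. Logarithms are natural.

A randomised test on $n$ observations is a measurable map $\chi:A^n\to[0,1]$ giving the probability of deciding for $P$. Its error probabilities are $e_{1,n}=\int\chi\,dQ^n$ and $e_{2,n}=\int(1-\chi)\,dP^n$. For $0<\delta<D(Q\|P)\le\infty$, the quantity of interest is
$$E^*_{1,n}(\delta)=\inf\{e_{1,n}:\ e_{2,n}\le e^{-n\delta}\}.$$

For $s\in(0,1)$, let $Q_s$ be the probability measure with $dQ_s/dQ\propto e^{sh}$. Let $\alpha$ solve $D(Q_\alpha\|P)=\delta$, and put $\beta=1-\alpha$. With $X\sim Q_\alpha$, define
$$W=h(X)-\mathbb Eh(X),\qquad \sigma^2=\mathbb EW^2,\qquad \varphi(t)=\mathbb Ee^{itW}.$$
The problem is called *lattice* if $W\in w_0+\ell\mathbb Z$ almost surely for some $w_0$ and some $\ell>0$, and then $\ell$ denotes the largest such span. Otherwise it is *non-lattice*, and we set $\ell=0$.

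### 1.2 Background

Hoeffding [13] identified the exponential rate of decay of $E^*_{1,n}(\delta)$ as
$$D(\delta)=\inf\{D(P'\|Q):\ D(P'\|P)\le\delta\}.$$
Under moment and nondegeneracy conditions on $h$, Lungu and Kontoyiannis [14] gave explicit $C,C',N_0$ such that
$$C'\le\log E^*_{1,n}(\delta)+nD(\delta)+\frac1{2\beta}\log n\le C,\qquad n>N_0.\tag{1}$$
Following work of Altuğ and Wagner [1], Nakiboğlu [16] had obtained bounds of this type for general product measures. These proofs use the Berry–Esséen inequality. Its error has the same order as the probabilities being estimated, so a constant gap remains.

Asymptotically, more is known. In the non-lattice case the middle expression in (1) converges to
$$C^*=\log\frac\beta\alpha-\frac1\beta\log\big(\beta\sigma\sqrt{2\pi}\big).\tag{2}$$
Exact asymptotics of this kind, including lattice corrections, go back to Dobrushin [8] and to Csiszár and Longo [7]; see [16, Remark 3.7] and the saddlepoint analysis of Vazquez-Vilar et al. [19]. The constant (2) is therefore not new. Our subject is how accurate it is at a given $n$, and what comes after it.

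### 1.3 Finite-$n$ approximation with vanishing error

Define
$$\Delta_n=\log E^*_{1,n}(\delta)+nD(\delta)+\frac1{2\beta}\log n-C^*-\Psi_n.\tag{3}$$
Here $\Psi_n=0$ in the non-lattice case, and $\Psi_n$ is the bounded term (8) in the lattice case. Theorems 3.1 and 3.2 show that, for every $n\ge1$,
$$1-(1+\gamma)\epsilon_n\ \le\ e^{\Delta_n}\ \le\ \Big(1+\frac{2\kappa}n+\eta_n\Big)^{1+\gamma}.\tag{4}$$
All the quantities are explicit. The constant $\kappa$ is the kurtosis of $W$, and $\gamma=\alpha/\beta$ in the non-lattice case. The term $\eta_n$ is a one-dimensional integral of $|\varphi|^n$ that always tends to zero, and $\epsilon_n=\eta_n+O((\log n)^2/n)$. Thus (4) replaces the constant gap in (1) by a vanishing one. The numerical constants are not optimised, and the lower bound is informative once $(1+\gamma)\epsilon_n<1$.

Section 4 shows that $\eta_n$ has the correct size. In the non-lattice case we construct polynomials $\Pi_j$ and study
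$$R_{n,m}=\Delta_n-\sum_{j=1}^m\frac{\Pi_j(x_n)}{n^j},\qquad x_n=\frac1\beta\log\big(\beta\sigma\sqrt{2\pi n}\big).\tag{5}$$
For every $b>0$ and every integer $m>b-1$, Theorem 4.3 gives
$$R_{n,m}=O(n^{-b})\quad\Longleftrightarrow\quad\liminf_{t\to\infty}\ t\,\big(1-|\varphi(t)|^2\big)^{b/2}>0.$$
When the condition fails, $n^bR_{n,m}$ is unbounded both above and below. In that case no other expansion in powers of $n$ and $\log n$ can achieve this accuracy. Table 1 lists some consequences.

| Non-lattice pair $(P,Q)$ | Remainder |
|---|---|
| $\limsup_{t\to\infty}\lvert\varphi(t)\rvert<1$ | the expansion holds to all orders |
| every pair for which $h$ takes $k$ values | never $o(n^{-(k-2)})$ |
| $k$ values, badly approximable ratios of differences | $O(n^{-(k-2)})$ |
| almost every pair on $k\ge3$ letters | $O(n^{-(k-2)}(\log n)^s)$ if and only if $s>2$ |
| suitable pairs on three letters | tends to zero arbitrarily slowly |

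*Table 1: The size of $R_{n,m}$ for sufficiently large $m$.*

The closest probabilistic results concern sums of i.i.d. variables. Bahadur and Ranga Rao [2] expanded tail probabilities to all orders under Cramér's condition, so the first row of Table 1 is to be expected. Fernando and Hebbar [10] gave such expansions under Diophantine conditions, both for tails and for smooth test functions. Bobkov [3] characterised polynomial Edgeworth rates in Kolmogorov distance, up to logarithms, through the behaviour of $1-|\varphi|$. Dolgopyat and Fernando [9] found the Edgeworth error for typical laws with $k$ atoms. The idea that Diophantine approximation governs such remainders comes from [3, 9, 10].

Our results do not follow from approximating the two error probabilities separately. On $k$ letters, a single type near the threshold can carry a fraction of order $n^{-(k-2)/2}$ of either one, whereas the remainder found here is the square of this. Moreover, our lower bounds hold at each prescribed $\delta$, with no supremum over thresholds and no averaging over hypotheses.

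Among other related work, constant terms for a fixed constraint $e_{2,n}\le\epsilon$ are studied by Moulin [15] and Hayashi [12]. Recent finite-sample bounds based on Rényi divergences appear in [4], and sharp asymptotics for quantum tests in [6].

## 2 Preliminaries

The statements in this section are proved in the Appendix. The first two are standard.

**Proposition 2.1 (Error exponent representation).** *There is a unique $\alpha\in(0,1)$ with $D(Q_\alpha\|P)=\delta$, and $D(\delta)=D(Q_\alpha\|Q)$. The variable $W$ is nondegenerate and has a finite moment generating function near zero. If $S_n=W_1+\dots+W_n$ is the centred log-likelihood ratio of a sample from $Q_\alpha^n$, then*
$$\frac{dP^n}{dQ_\alpha^n}=e^{-n\delta+\beta S_n},\qquad\frac{dQ^n}{dQ_\alpha^n}=e^{-nD(\delta)-\alpha S_n}.$$

Next is a dual form of the Neyman–Pearson lemma; compare [19]. Let $g(z)=\min\{e^{-\alpha z},e^{\beta z}\}$. For a measure $\nu$ on $\mathbb R$ with $\int g\,d\nu<\infty$, put
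$$f_\nu(y)=\inf\Big\{\int\chi e^{-\alpha z}\,d\nu:\ \ \chi:\mathbb R\to[0,1],\ \int(1-\chi)e^{\beta z}\,d\nu\le y\Big\}.$$
A *threshold rule at $x$* is a $\chi$ that equals $1$ for $z>x$ and $0$ for $z<x$.

**Proposition 2.2 (One-shot duality).** *For $0<y<\int e^{\beta z}d\nu$,*
$$f_\nu(y)=\max_{x\in\mathbb R}\Big[e^{-\alpha x}\int g(z-x)\,\nu(dz)-ye^{-x}\Big].\tag{6}$$
*Any threshold rule that meets the constraint with equality attains the infimum, and its threshold attains the maximum.*

By Proposition 2.1, replacing a test by its conditional expectation given $S_n$ changes neither error probability. Taking $\nu$ to be the law of $S_n$ and $y=1$ gives
$$e^{nD(\delta)}E^*_{1,n}(\delta)=\max_x\big[e^{-\alpha x}\,\mathbb Eg(S_n-x)-e^{-x}\big].\tag{7}$$
The bracket equals $\mathbb E\min\{e^{-\alpha S_n},e^{-x}e^{\beta S_n}\}-e^{-x}$, so it is a concave function of $e^{-x}$.

We compare the law of $S_n$ with $\nu_n/L_n$, where $L_n=\sigma\sqrt{2\pi n}$. Note that $e^{\beta x_n}=\beta L_n$.

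If $\ell=0$, let $\nu_n$ be Lebesgue measure and let $\gamma=\alpha/\beta$. If $\ell>0$, let $\nu_n$ put mass $\ell$ on each point of $nw_0+\ell\mathbb Z$, let $\gamma=(e^{\alpha\ell}-1)/(1-e^{-\beta\ell})$, and let
$$\Psi_n=\alpha\ell u_n+\frac\alpha\beta\log\frac{\beta\ell}{e^{\beta\ell}-1}+\log\Big[\frac{\alpha\ell}{1-e^{-\alpha\ell}}-\alpha\ell\,\frac{e^{\beta\ell u_n}-1}{e^{\beta\ell}-1}\Big],\tag{8}$$
where $u_n$ is the fractional part of $\ell^{-1}\big[x_n+\beta^{-1}\log\frac{e^{\beta\ell}-1}{\beta\ell}-nw_0\big]$.

**Lemma 2.3 (The reference problem).** *Write $f=f_{\nu_n}$. Then*
$$\log\frac{f(L_n)}{L_n}=-\frac1{2\beta}\log n+C^*+\Psi_n,$$
*and $f(L_n/K)\le K^\gamma f(L_n)$ for all $K\ge1$. For $\nu=\nu_n$ and $y=L_n$, the maximum in (6) is attained at a point $z_n$ in the support of $\nu_n$ satisfying*
$$|z_n-x_n|\le\ell,\qquad e^{-z_n}\le\gamma f(L_n)/L_n.$$

Let $\kappa=\mathbb EW^4/\sigma^4\ge1$ and $t_0=1/(\sigma\sqrt\kappa)$. Low frequencies enter through the real-valued function
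$$J_n(z)=\frac{L_n}{2\pi}\int_{-t_0}^{t_0}\varphi(t)^ne^{-itz}\,dt.$$

**Lemma 2.4 (Low frequencies).**

*(i) For $|t|\le t_0$ we have $\operatorname{Re}\varphi(t)\ge\frac12$ and $|\varphi(t)|^2\le1-\frac23\sigma^2t^2$. Also, $\ell t_0\le2$.*

*(ii) For all $n\ge1$ and $z\in\mathbb R$,*
$$1-\frac{9\kappa}n-\frac{2z^2}{n\sigma^2}\le J_n(z)\le1+\frac{2\kappa}n.$$

*(iii) There are real polynomials $\Gamma_j$ of degree at most $2j$ such that, for each $m\ge0$ and uniformly in $z$,*
$$J_n(z)=1+\sum_{j=1}^m\frac{\Gamma_j(z)}{n^j}+O\Big(\frac{(1+|z|)^{2m+2}}{n^{m+1}}\Big).$$
*With $\mu_3=\mathbb EW^3$, the first of them is*
$$\Gamma_1(z)=\frac{\kappa-3}8-\frac{5\mu_3^2}{24\sigma^6}-\frac{\mu_3z}{2\sigma^4}-\frac{z^2}{2\sigma^2}.$$

The remaining frequencies are measured by
$$\eta_n=\frac{\alpha\beta L_n}\pi\int_{t_0}^\infty\frac{|\varphi(t)|^n}{t^2}\,dt\quad(\ell=0),\qquad\eta_n=\frac{L_n}\pi\int_{t_0}^{\pi/\ell}|\varphi(t)|^n\,dt\quad(\ell>0).\tag{9}$$
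If $\ell>0$, then $|\varphi|<1$ on $[t_0,\pi/\ell]$, so $\eta_n$ is exponentially small. If $\ell=0$, define
$$\rho(t)=\sqrt{1-|\varphi(t)|^2},\qquad T(r)=\inf\{t\ge t_0:\rho(t)\le r\},$$
with $\inf\emptyset=\infty$. In this case $\rho$ is continuous and is positive away from zero. From now on, $G$ denotes a standard normal variable.

**Lemma 2.5 (High frequencies).** *In the non-lattice case, for all $n\ge1$,*
$$\eta_n\le2\,\mathbb E\big[G^2\,T(2|G|/\sqrt n)^{-2}\big].$$
*In particular $\eta_n\to0$. If $t\rho(t)^b\ge a>0$ for all $t\ge t_0$, then*
$$\eta_n\le2a^{-2}\,\mathbb E|G|^{2b+2}\,(4/n)^b.$$

The last tool is a consequence of van der Corput's estimates.

**Lemma 2.6 (Exponential sums).** *Let $\xi$ be a smooth real function on a half-line. Suppose that, for each $k\ge2$, $x^k|\xi^{(k)}(x)|$ has a finite positive limit as $x\to\infty$. For every $a\ge1$ there are $C,c_0>0$ such that*
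$$\Big|\frac1N\sum_{n=N}^{2N-1}v_ne^{i(n\theta-t\xi(n))}\Big|\le\frac C{(1+|t|)^{c_0}}\Big(\max_n|v_n|+\sum_n|v_{n+1}-v_n|\Big)$$
*for all large $N$, all $\theta\in\mathbb R$, all $|t|\le N^a$ and all weights $v_N,\dots,v_{2N-1}$.*

## 3 Finite-sample bounds

We now prove (4), treating the lattice and non-lattice cases together.

**Theorem 3.1 (Achievability).** *Let $P\ne Q$ be mutually absolutely continuous, and let $0<\delta<D(Q\|P)$. For all $n\ge1$,*
$$\log E^*_{1,n}(\delta)\le-nD(\delta)-\frac1{2\beta}\log n+C^*+\Psi_n+(1+\gamma)\log\Big(1+\frac{2\kappa}n+\eta_n\Big).$$

*Proof.* For $x\in\mathbb R$, define
$$H_n(x)=\frac{L_n\,\mathbb Eg(S_n-x)}{\int g(z-x)\,\nu_n(dz)},$$
and let $U$ be such that the law of $x+U$ is proportional to $g(z-x)\nu_n(dz)$. We claim that
$$H_n(x)=\mathbb EJ_n(x+U)+r_n(x),\qquad|r_n(x)|\le\eta_n.\tag{10}$$

Suppose first that $\ell=0$. Then $U$ has the continuous density $\alpha\beta g$, and
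$$w(t):=\mathbb Ee^{-itU}=\frac{\alpha\beta}{(\alpha+it)(\beta-it)},\qquad|w(t)|\le\min\{1,\alpha\beta/t^2\}.$$
Since $w$ is integrable, Fourier inversion and Fubini's theorem give
$$H_n(x)=\frac{L_n}{2\pi}\int\varphi(t)^nw(t)e^{-itx}\,dt.$$
The range $|t|\le t_0$ contributes $\mathbb EJ_n(x+U)$. Hence (10) holds with
$$r_n(x)=\frac{L_n}{2\pi}\int_{|t|>t_0}\varphi(t)^nw(t)e^{-itx}\,dt.\tag{11}$$

If $\ell>0$, then for $z\in nw_0+\ell\mathbb Z$,
$$\frac{L_n}\ell\,\mathbb P(S_n=z)=\frac{L_n}{2\pi}\int_{-\pi/\ell}^{\pi/\ell}\varphi(t)^ne^{-itz}\,dt.$$
As $t_0<\pi/\ell$, this differs from $J_n(z)$ by at most $\eta_n$. Averaging over $z=x+U$ proves (10).

By (10) and Lemma 2.4(ii), $H_n\le K:=1+2\kappa/n+\eta_n$ everywhere. So (7), (6) and Lemma 2.3 give
$$e^{nD(\delta)}E^*_{1,n}(\delta)\le\max_x\Big[\frac K{L_n}e^{-\alpha x}\int g(z-x)\,\nu_n(dz)-e^{-x}\Big]=\frac K{L_n}f\Big(\frac{L_n}K\Big)\le K^{1+\gamma}\frac{f(L_n)}{L_n}.$$
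Taking logarithms completes the proof. $\square$

**Theorem 3.2 (Converse).** *Under the same assumptions, let*
$$\epsilon_n=\frac{9\kappa}n+\frac2{n\sigma^2}\Big(|x_n|+\ell+\frac{\sqrt2}{\alpha\beta}\Big)^2+\eta_n.$$
*Then $\epsilon_n\to0$, and for every $n$ with $(1+\gamma)\epsilon_n<1$,*
$$\log E^*_{1,n}(\delta)\ge-nD(\delta)-\frac1{2\beta}\log n+C^*+\Psi_n+\log\big(1-(1+\gamma)\epsilon_n\big).$$

*Proof.* We have $\epsilon_n\to0$ because $\eta_n\to0$ and $x_n=O(\log n)$.

Apply (10) at $x=z_n$. The corresponding $U$ has a density on $\mathbb R$, or a mass function on $\ell\mathbb Z$, proportional to $g$. In either case $\mathbb P(U\ge y)\le e^{-\alpha y}$ and $\mathbb P(U\le-y)\le e^{-\beta y}$ for $y>0$. Therefore
$$\mathbb EU^2\le\frac2{\alpha^2}+\frac2{\beta^2}\le\frac2{(\alpha\beta)^2}.$$
Lemma 2.4(ii), Minkowski's inequality and $|z_n|\le|x_n|+\ell$ now yield $H_n(z_n)\ge1-\epsilon_n$.

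Choose $x=z_n$ in (7). By Lemma 2.3,
$$e^{nD(\delta)}E^*_{1,n}(\delta)\ge H_n(z_n)\Big[\frac{f(L_n)}{L_n}+e^{-z_n}\Big]-e^{-z_n}\ge\frac{f(L_n)}{L_n}\big(1-(1+\gamma)\epsilon_n\big).$$
Taking logarithms gives the claim. $\square$

## 4 The order of the remainder

In this section the problem is non-lattice and $P,Q,\delta$ are fixed. Implied constants may depend on them and on the parameters of each statement, but not on $n$. Recall $R_{n,m}$ from (5), and write $\vartheta_n=((\log n)^2/n)^{m+1}$.

**Theorem 4.1 (Expansion).** *There are polynomials $\Pi_j$ of degree at most $2j$, determined by $\alpha$ and the moments of $W$, such that for every $m\ge0$,*
$$R_{n,m}=O(\eta_n+\vartheta_n).$$
*With $\bar x=x+\alpha^{-1}-\beta^{-1}$, the first of them is*
$$\Pi_1(x)=\frac1\beta\Big[\frac{\kappa-3}8-\frac{5\mu_3^2}{24\sigma^6}-\frac{\mu_3\bar x}{2\sigma^4}-\frac{\bar x^2+\alpha^{-2}+\beta^{-2}}{2\sigma^2}\Big].$$

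*Proof.* Substituting $x=x_n+y$ in (7) gives
$$e^{\Delta_n}=\max_yF_n(y),\qquad F_n(y)=\beta^{-1}\big[e^{-\alpha y}H_n(x_n+y)-\alpha e^{-y}\big].\tag{12}$$
The function $F_n$ is concave in $e^{-y}$, and hence unimodal in $y$.

Let $\bar\Gamma_j(x)=\mathbb E\Gamma_j(x+U)$. Define $\tilde F_n$ in the same way as $F_n$, with $1+\sum_{j=1}^mn^{-j}\bar\Gamma_j$ in place of $H_n$. By (10) and Lemma 2.4(iii), uniformly for $|y|\le1$,
$$F_n(y)=\tilde F_n(y)+\beta^{-1}e^{-\alpha y}r_n(x_n+y)+O(\vartheta_n).\tag{13}$$

Put $\mathbf s_n=(n^{-1/2},x_nn^{-1/2})$. Each term $n^{-j}\bar\Gamma_j(x_n+y)$ is a polynomial in $(y,\mathbf s_n)$ that is homogeneous of degree $2j$ in $\mathbf s_n$. Thus $\tilde F_n(y)=\mathcal F(y,\mathbf s_n)$ for an entire function $\mathcal F$ satisfying $\mathcal F(y,-\mathbf s)=\mathcal F(y,\mathbf s)$. Furthermore,
$$F(y):=\mathcal F(y,\mathbf 0)=\frac{e^{-\alpha y}-\alpha e^{-y}}\beta,\qquad F(0)=1,\quad F'(0)=0,\quad F''(0)=-\alpha.$$

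Choose $y_0\in(0,1]$ with $F''<0$ on $[-y_0,y_0]$. For large $n$, the function $\tilde F_n$ is strictly concave on this interval. By the analytic implicit function theorem, its maximiser there is $y_n=Y(\mathbf s_n)$, where $Y$ is analytic and even near $\mathbf 0$ and $Y(\mathbf 0)=0$.

The function $\log\mathcal F(Y(\mathbf s),\mathbf s)$ is also analytic and even, and it vanishes at $\mathbf 0$. Its homogeneous part of degree $2j$, evaluated at $\mathbf s_n$, has the form $n^{-j}\Pi_j(x_n)$. This defines $\Pi_j$ for $j\le m$. The definition is independent of $m$, since increasing $m$ alters $\mathcal F$ only in degrees at least $2m+2$. Therefore
$$\log\tilde F_n(y_n)=\sum_{j=1}^mn^{-j}\Pi_j(x_n)+O(\vartheta_n).\tag{14}$$

By (13) and Lemma 2.5, $F_n\to F$ uniformly on $[-y_0,y_0]$. So $F_n(\pm y_0)<F_n(0)$ for large $n$, and unimodality places the maximum in (12) inside this interval. It follows from (13) that $e^{\Delta_n}=\tilde F_n(y_n)+O(\eta_n+\vartheta_n)$. Together with (14), this proves the expansion.

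Finally, $Y(\mathbf s)=O(|\mathbf s|^2)$ and $F'(0)=0$, so $\Pi_1=\bar\Gamma_1/\beta$. The stated formula follows from $\mathbb EU=\alpha^{-1}-\beta^{-1}$ and $\operatorname{Var}U=\alpha^{-2}+\beta^{-2}$. $\square$

If $\liminf_{t\to\infty}t\rho(t)^b=\infty$ for every $b>0$, then by Lemma 2.5 the term $\eta_n$ is smaller than every power of $n$, and the expansion holds to all orders. In every other case, the next theorem shows that the order $\eta_n$ is attained, with both signs.

**Theorem 4.2 (Oscillation).** *Let $b>0$ and let $m>b-1$ be an integer. Let $\psi$ be positive and continuous on $[t_0,\infty)$, with $\psi(t)/t$ nondecreasing, and suppose that*
$$\Theta:=\liminf_{t\to\infty}\psi(t)\rho(t)^b<\infty.$$
*Then there are a constant $c>0$, a sequence $\tau_j\to\infty$ with $\psi(\tau_j)\rho(\tau_j)^b\to\Theta$, and integers $N_j\asymp\rho(\tau_j)^{-2}$, with the following properties. Uniformly over $n\in[N_j,2N_j)$ we have $\eta_n=O(\tau_j^{-2})$. Moreover, each of the inequalities*
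$$R_{n,m}>c\,\tau_j^{-2},\qquad R_{n,m}<-c\,\tau_j^{-2}$$
*holds for at least $cN_j$ integers $n$ in this range.*

*Proof.* We choose $n$ at random from the block and magnify $F_n$ near its maximum. The logarithmic drift of $x_n$ will make the limit of the magnified $r_n$ stationary. Concavity will then force the maximum to take both signs.

*Step 1: The blocks.* The function $\psi\rho^b$ is continuous and positive on $[t_0,\infty)$. If $\Theta>0$, it is bounded away from zero, and we take any $\tau_j\to\infty$ along which it tends to $\Theta$. If $\Theta=0$, we take $\tau_j$ to minimise it over $[t_0,t_0+j]$. Write $\tau=\tau_j$. In both cases $\tau\to\infty$, $\rho(\tau)\to0$, and there is $c_1>0$, independent of $j$, with
$$\psi(t)\rho(t)^b\ge c_1\psi(\tau)\rho(\tau)^b,\qquad t_0\le t\le\tau.$$
On this range $t/\tau\ge\psi(t)/\psi(\tau)$, so
$$T(r)\ge\tau\min\{1,\ c_1(\rho(\tau)/r)^b\},\qquad r>0.\tag{15}$$

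Fix $\varepsilon>0$ so small that
$$\frac1{\sqrt{2\pi}}\int e^{-v^2/3}\big(e^{2\varepsilon^2+3\varepsilon|v|}-1\big)\,dv\le\frac12,\tag{16}$$
and let $N=N_j=\lfloor\varepsilon^2/(2\rho(\tau)^2)\rfloor$. By (15) and Lemma 2.5, there is a constant $B$ such that, for large $j$,
$$\tau^2\eta_n\le\beta B,\qquad n\ge N.\tag{17}$$
Also $\tau=O(\psi(\tau))=O(\rho(\tau)^{-b})=O(N^{b/2})$. Since $m+1>b$, it follows that $\tau^2\vartheta_n\to0$ uniformly over $n\ge N$.

*Step 2: A limiting random function.* Let $n$ be uniform on $\{N,\dots,2N-1\}$, and write $\langle\cdot\rangle$ for the average over $n$. With $y_n$ as in the previous proof, put $\xi_n=x_n+y_n$ and
$$X_j(u)=\beta^{-1}\tau^2r_n(\xi_n+u/\tau),\qquad K_j(u)=\tau^2\big[F_n(y_n+u/\tau)-\tilde F_n(y_n)\big].$$
By (17), $|X_j|\le B$. We have $\tilde F_n'(y_n)=0$, and $\tilde F_n''(y)\to-\alpha$ as $n\to\infty$ and $y\to0$. So (13) gives
$$K_j(u)=X_j(u)-\alpha u^2/2+o(1)\tag{18}$$
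as $j\to\infty$, uniformly in $n$ and locally uniformly in $u$.

The function $K_j$ is concave in the variable $\tau(1-e^{-u/\tau})$. This change of variable tends to the identity in $C^1$ on compact sets. By (18) the $K_j$ are locally uniformly bounded, so concavity makes them locally uniformly Lipschitz. Their laws are therefore tight in $C(\mathbb R)$, with the topology of locally uniform convergence.

Pass to a subsequence along which $K_j$ converges in distribution to a random function $K$. Then $K$ is concave, and $X_j$ converges in distribution to
$$X(u)=K(u)+\alpha u^2/2,\qquad|X|\le B.$$

Let $u_0>0$ satisfy $\alpha u_0^2/2=2B+1$. By (18) and unimodality, the maxima of $K$ and, for large $j$, of $K_j$ are attained in $[-u_0,u_0]$. By (12) and (14), $\tau^2R_{n,m}=\max_uK_j(u)+o(1)$. Hence
$$\tau^2R_{n,m}\xrightarrow{\ d\ }M(0),\qquad\text{where}\quad M(v):=\max_u\big[X(u)-\alpha(u-v)^2/2\big].\tag{19}$$

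*Step 3: $X$ is stationary and has mean zero.* Regard $x_n$ and $y_n=Y(\mathbf s_n)$ as functions of a complex variable $n$. For large real $x$, the latter is analytic and uniformly $o(1)$ on the disc $|n-x|\le x/2$. By Cauchy's estimates its $k$th derivative at $x$ is $o(x^{-k})$. Thus $\xi_n=\xi(n)$, where $x^k|\xi^{(k)}(x)|\to(k-1)!/(2\beta)$, and Lemma 2.6 applies.

Write $\varphi(t)=|\varphi(t)|e^{i\theta(t)}$. By (11),
$$X_j(u)=\int a_n(t)e^{-itu/\tau}\,\omega_j(dt),\tag{20}$$
where
$$a_n(t)=\sqrt{n/N}\,|\varphi(t)|^{n-N}e^{i(n\theta(t)-t\xi_n)},\qquad\omega_j(dt)=\frac{\tau^2L_N}{2\pi\beta}|\varphi(t)|^Nw(t)\,\mathbb I_{\{|t|>t_0\}}\,dt.$$
The total variation measure $|\omega_j|$ has three properties:

- Its total mass is at most $B$, by (17).
- Its mass on $\{|t|>N^{b+1}\}$ is $O(\tau^2N^{-b-1/2})=o(1)$.
- Its mass on any fixed bounded set tends to zero, since there $|\varphi|^N$ is exponentially small on $\{|t|>t_0\}$.

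Fix $l\ge1$ and let $|t_1|,\dots,|t_l|\le N^{b+1}$. As a function of $n$, the modulus of $\prod_ia_n(t_i)$ is a product of two bounded monotone sequences. Lemma 2.6 with $a=b+2$ therefore gives
$$\Big|\Big\langle\prod_{i=1}^la_n(t_i)\Big\rangle\Big|\le C_l\,(1+|t_1+\dots+t_l|)^{-c_0}.\tag{21}$$
The case $l=1$, together with the three properties of $|\omega_j|$, shows that $\langle X_j(0)\rangle\to0$. Hence $\mathbb EX(0)=0$.

For fixed $u_1,\dots,u_l$ and $v$, (20) and (21) give
$$\Big|\Big\langle\prod_iX_j(u_i+v)-\prod_iX_j(u_i)\Big\rangle\Big|\le C_lB^l\sup_{t\in\mathbb R}\frac{|e^{-itv/\tau}-1|}{(1+|t|)^{c_0}}+o(1).$$
The right side tends to zero because $\tau\to\infty$. So all joint moments of $X$ are shift invariant. As $X$ is bounded and continuous, it is stationary.

*Step 4: $X$ is not identically zero.* We estimate the correlation
$$\big\langle X_j(0)\,e^{-i(n\theta(\tau)-\tau\xi_n)}\big\rangle.$$
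Fix $t^*>t_0$. By Lemma 2.6, as above, the frequencies with $|t-\tau|>t^*$ in (20) contribute at most $C(t^*)^{-c_0}+o(1)$ in absolute value, with $C$ independent of $t^*$. For large $j$ the remaining frequencies contribute $\langle I_n\rangle$, where
$$I_n=\frac{L_n}{2\pi}\int_{-t^*}^{t^*}\tilde\varphi(t)^ne^{-it\xi_n}\,\frac{\tau^2w(\tau+t)}\beta\,dt,\qquad\tilde\varphi(t)=e^{-i\theta(\tau)}\varphi(\tau+t).$$
The factor $\tau^2w(\tau+t)/\beta$ tends to $\alpha$ uniformly on this range.

Let $V=e^{i(\tau W-\theta(\tau))}$. Then $\mathbb EV=|\varphi(\tau)|\ge1-\rho(\tau)^2$, and so $\mathbb E|V-1|^2\le2\rho(\tau)^2$. We have
$$\tilde\varphi(t)-\varphi(t)=\mathbb E(V-1)+\mathbb E\big[(V-1)(e^{itW}-1)\big],$$
and the Cauchy–Schwarz inequality gives
$$|\tilde\varphi(t)-\varphi(t)|\le\rho(\tau)^2+\sqrt2\,\rho(\tau)\,\sigma|t|.$$
In particular, $|\tilde\varphi|$ stays bounded away from $1$ on $t_0\le|t|\le t^*$, and that range contributes $o(1)$ to $I_n$.

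For $|t|\le t_0$, put $v=\sigma\sqrt n\,t$. Lemma 2.4(i) and $n\rho(\tau)^2\le\varepsilon^2$ give
$$|\tilde\varphi(t)^n-\varphi(t)^n|\le|\varphi(t)|^n\big(e^{2n|\tilde\varphi(t)-\varphi(t)|}-1\big)\le e^{-v^2/3}\big(e^{2\varepsilon^2+3\varepsilon|v|}-1\big).$$
By (16), $|I_n-\alpha J_n(\xi_n)|\le\alpha/2+o(1)$, uniformly over the block. Lemma 2.4(ii) shows that $J_n(\xi_n)\to1$, so $\operatorname{Re}I_n\ge\alpha/2-o(1)$. Letting $j\to\infty$ and then $t^*\to\infty$, we obtain $\mathbb E|X(0)|\ge\alpha/2$.

*Step 5: Both signs occur.* By Steps 3 and 4, $X(0)$ takes each sign with positive probability. Since $M(0)\ge X(0)$, we have $\mathbb P(M(0)>0)>0$.

On the event $\{X(0)<0\}$, concavity of $K$ provides a $v$ such that $K(u)\le K(0)-\alpha vu$ for all $u$. For this $v$,
$$M(v)=\max_u\,[K(u)+\alpha vu]-\alpha v^2/2\le K(0)=X(0)<0.$$
Since $M$ is continuous, there is a fixed rational $v$ with $\mathbb P(M(v)<0)>0$. By stationarity, $\mathbb P(M(0)<0)>0$.

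Choose $c>0$ such that $\mathbb P(M(0)>c)$ and $\mathbb P(M(0)<-c)$ both exceed $c$. The theorem follows from (19) and the portmanteau theorem, after discarding finitely many $j$. $\square$

The last two theorems combine into an exact criterion.

**Theorem 4.3 (Exact order).** *Let $b>0$, $s\ge0$, and let $m>b-1$ be an integer. Put*
$$b_n=n^{-b}(\log n)^s,\qquad\Theta=\liminf_{t\to\infty}\ t(\log t)^{s/2}\rho(t)^b.$$

*(i) If $\Theta>0$, then $R_{n,m}=O(b_n)$.*

*(ii) If $\Theta<\infty$, then*
$$\liminf_{n\to\infty}\frac{R_{n,m}}{b_n}<0<\limsup_{n\to\infty}\frac{R_{n,m}}{b_n}.$$

*(iii) If $\Theta=0$, then both limits in (ii) are infinite.*

*Proof.* Take $\psi(t)=t\log^{s/2}(e+t)$.

In case (i), $\psi\rho^b\ge a$ on $[t_0,\infty)$ for some $a>0$. If $t\ge t_0$ and $\rho(t)\le r$, then either $t\ge r^{-b}$ or $t\ge ar^{-b}\log^{-s/2}(e+r^{-b})$. Thus
$$T(r)^{-2}\le Cr^{2b}\log^s(e+r^{-b}).$$
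For $r=2|G|/\sqrt n$ and $n\ge2$, we have $\log(e+r^{-b})\le C(\log n)(1+|\log|G||)$. Lemma 2.5 gives $\eta_n=O(b_n)$, and Theorem 4.1 proves (i).

For (ii) and (iii), apply Theorem 4.2. On its blocks $n\asymp\rho(\tau_j)^{-2}$. Hence $\tau_j^2(\log\tau_j)^sn^{-b}$ is bounded, and it tends to zero if $\Theta=0$. The same is true of $\tau_j^2b_n$. Indeed, if $\tau_j\ge n^{b/4}$ then $\log n\le(4/b)\log\tau_j$, and otherwise $\tau_j^2b_n\le n^{-b/2}(\log n)^s$. The two inequalities in Theorem 4.2 now give both claims. $\square$

These lower bounds do not depend on our choice of expansion. A finite linear combination of terms $n^{-a}(\log n)^{a'}$ is eventually nonnegative or eventually nonpositive. Subtracting it from $R_{n,m}$ therefore preserves at least one of the two limit statements in (ii), and likewise in (iii).

Finally, suppose that $h$ takes exactly $k$ values $h_0<h_1<\dots<h_{k-1}$, each with positive probability. Define
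$$\zeta=\Big(\frac{h_i-h_0}{h_1-h_0}\Big)_{i=2}^{k-1}\in\mathbb R^{k-2}.$$
The problem is non-lattice exactly when $\zeta$ has an irrational coordinate, which requires $k\ge3$. Let $\|\cdot\|$ denote sup-norm distance to the nearest integer point. The vector $\zeta$ is *badly approximable* if $\liminf_l l\|l\zeta\|^{k-2}>0$, where $l\to\infty$ through the integers.

**Corollary 4.4 (Finite alphabets).** *Write $R_n=R_{n,k-2}$. Each statement below holds simultaneously for all $\delta\in(0,D(Q\|P))$.*

*(i) For every non-lattice pair,*
$$\liminf_n n^{k-2}R_n<0<\limsup_n n^{k-2}R_n.$$

*(ii) For a non-lattice pair, $R_n=O(n^{-(k-2)})$ if and only if $\zeta$ is badly approximable.*

*(iii) For Lebesgue-almost every pair on $k\ge3$ letters, $R_n=O(n^{-(k-2)}(\log n)^s)$ if and only if $s>2$.*

*(iv) For every positive sequence $c_n\to0$, there is a non-lattice pair on three letters for which $\Delta_n/c_n$ is unbounded both above and below.*

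*Proof.* Let $\pi_i=Q_\alpha(h=h_i)>0$. Then
$$\rho(t)^2=\sum_{i,i'}\pi_i\pi_{i'}\big(1-\cos t(h_i-h_{i'})\big).$$
So $\rho(t)\asymp\max\{\|y\|,\|y\zeta\|\}$, where $y=t(h_1-h_0)/2\pi$. If $l$ is an integer nearest to $y$, this maximum is at least a constant multiple of $\|l\zeta\|$, and it equals $\|l\zeta\|$ when $y=l$. Hence, for $b=k-2$, the number $\Theta$ of Theorem 4.3 lies within constant factors of
$$\Theta_s=\liminf_{l\to\infty}\ l(\log l)^{s/2}\|l\zeta\|^{k-2}.$$
This quantity does not depend on $\delta$, and part (ii) follows.

We use two classical facts [5, Chapters I and VII].

- *Dirichlet's theorem.* For every $\zeta\in\mathbb R^d$, the inequality $l\|l\zeta\|^d\le1$ holds for infinitely many $l$.
- *Khintchine's theorem.* Let $a_l>0$ be nonincreasing. For almost every $\zeta\in\mathbb R^d$, the inequality $\|l\zeta\|^d<a_l$ has infinitely many solutions if $\sum a_l=\infty$, and finitely many otherwise.

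The first gives $\Theta_0\le1$, which proves (i).

Apply the second with $a_l=1/(l(\log l)^{s/2})$ for rational $s>2$, and with $a_l=1/(l\log l\log\log l)$, for large $l$. For almost every $\zeta$, we obtain $\Theta_s>0$ for all $s>2$, and $\Theta_2=0$. For fixed $Q$, the map $P\mapsto(h_i-h_0)_{i\ge1}$ is a diffeomorphism from the open simplex onto $\mathbb R^{k-1}$, for each labelling of the letters. So null sets of $\zeta$ correspond to null sets of pairs, and (iii) follows.

For (iv), choose a positive continuous $\psi$ on $(0,\infty)$, with $\psi(t)/t$ nondecreasing, that grows so fast that $c_n\le t^{-3}$ whenever $t\ge1$ and $n\ge\psi(t)$. Choose an irrational $\zeta>1$ with
$$\liminf_l\psi(2\pi l)\|l\zeta\|^{1/2}=0.$$
A continued fraction with sufficiently fast-growing partial quotients provides one. Let $Q$ be uniform on three letters, and let $P\propto(1,e,e^\zeta)$. Then $\rho(2\pi l)\asymp\|l\zeta\|$, so Theorem 4.2 applies with $b=\frac12$, $m=0$ and $\Theta=0$. For large $j$ its blocks satisfy $N_j\ge\psi(\tau_j)$. On these blocks $\tau_j^{-2}\ge\tau_jc_n$, which proves (iv). $\square$

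For example, let $Q$ be uniform on three letters and let $P\propto(1,e,e^{\sqrt2})$. Since $\sqrt2$ is badly approximable, $\Delta_n=\Pi_1(x_n)/n+O(1/n)$ for every admissible $\delta$. The terms of orders $(\log n)^2/n$ and $(\log n)/n$ are therefore correct, while the coefficient of $1/n$ is bounded and has no limit.

## Appendix

*Proof of Proposition 2.1.* The function $Z(s)=\int e^{sh}dQ$ is positive and continuous on $[0,1]$, since $e^{sh}\le1+e^h$. It satisfies $Z(0)=Z(1)=1$. For $s\in(0,1)$, $h$ therefore has a finite moment generating function near zero under $Q_s$, and $\Lambda=\log Z$ satisfies $\Lambda''(s)=\operatorname{Var}_{Q_s}h>0$.

We have $D(Q_s\|P)=-\Lambda(s)-(1-s)\Lambda'(s)$, whose derivative is $-(1-s)\Lambda''(s)<0$. For $s\ge\frac12$ it lies between $0$ and $-\Lambda(s)-(1-s)\Lambda'(\frac12)$, so it tends to $0$ as $s\uparrow1$. As $s\downarrow0$, monotone convergence gives $Z'(s)\downarrow-D(Q\|P)$, so it tends to $D(Q\|P)$. Thus $\alpha$ exists and is unique.

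If $D(P'\|P)\le\delta$ and $D(P'\|Q)<\infty$, then
$$\beta D(P'\|Q)=D(P'\|Q_\alpha)-\Lambda(\alpha)-\alpha D(P'\|P)\ge-\Lambda(\alpha)-\alpha\delta,$$
with equality for $P'=Q_\alpha$. So $D(\delta)=D(Q_\alpha\|Q)$.

Finally, $\log(dP/dQ_\alpha)=\beta h+\Lambda(\alpha)$ and $\log(dQ/dQ_\alpha)=-\alpha h+\Lambda(\alpha)$. Their means under $Q_\alpha$ are $-\delta$ and $-D(\delta)$, which gives the two densities. $\square$

*Proof of Proposition 2.2.* For every $\chi$ and all $x,z$,
$$\chi(z)e^{-\alpha z}+e^{-x}(1-\chi(z))e^{\beta z}\ge e^{-\alpha x}g(z-x),$$
with equality if $\chi$ is a threshold rule at $x$. Integration shows that $f_\nu(y)$ is at least the bracket in (6). It also shows that equality holds when a threshold rule at $x$ meets the constraint exactly. Such a rule exists, with randomisation at $x$ if needed, because $x\mapsto\int_{z<x}e^{\beta z}d\nu$ is finite and increases from $0$ to $\int e^{\beta z}d\nu$. $\square$

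*Proof of Lemma 2.3.* If $\ell=0$, the threshold rule at $z$ has $y=e^{\beta z}/\beta$ and $f(y)=e^{-\alpha z}/\alpha$. Hence $z_n=x_n$, $f(y)\propto y^{-\alpha/\beta}$ and $f(L_n)/L_n=(\beta/\alpha)e^{-x_n}$. All the claims follow.

If $\ell>0$, take a threshold rule at a lattice point $z$, with $\chi(z)=1-\theta$ and $\theta\in[0,1)$. Summing geometric series gives
$$y=\ell e^{\beta z}\Big[\frac1{e^{\beta\ell}-1}+\theta\Big],\qquad f(y)=\ell e^{-\alpha z}\Big[\frac1{e^{\alpha\ell}-1}+1-\theta\Big].$$
So $f$ is continuous and piecewise linear with slope $-e^{-z}$, and $ye^{-z}/f(y)\le\gamma$. This gives the bound on $e^{-z_n}$. Integrating the inequality $-d\log f/d\log y\le\gamma$ gives $f(L_n/K)\le K^\gamma f(L_n)$.

Write $\theta=(e^{\beta\ell u}-1)/(e^{\beta\ell}-1)$ with $u\in[0,1)$. The equation $y=L_n$ becomes
$$z+\ell u=x_n+\frac1\beta\log\frac{e^{\beta\ell}-1}{\beta\ell}.$$
Thus $u=u_n$. The last term lies in $[0,\ell]$, so $|z_n-x_n|\le\ell$. Substituting in the formula for $f$ gives $\alpha e^{\alpha x_n}f(L_n)=e^{\Psi_n}$. Equivalently, $f(L_n)/L_n=(\beta/\alpha)e^{-x_n+\Psi_n}$, as required. $\square$

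*Proof of Lemma 2.4.* Let $W'$ be an independent copy of $W$. Then $\mathbb E(W-W')^2=2\sigma^2$ and $\mathbb E(W-W')^4=(2\kappa+6)\sigma^4\le8\kappa\sigma^4$. The Taylor bounds for the cosine give
$$\operatorname{Re}\varphi(t)\ge1-\frac{\sigma^2t^2}2,\qquad|\varphi(t)|^2=\mathbb E\cos t(W-W')\le1-\sigma^2t^2+\frac{\kappa\sigma^4t^4}3.$$
Also $\mathbb E(W-W')^4\ge\ell^2\,\mathbb E(W-W')^2$, so $\ell^2\le4\kappa\sigma^2$. This proves (i).

Put $v=\sigma\sqrt n\,t$, so that $|t|\le t_0$ means $v^2\le n/\kappa$. With $\theta(t)$ the principal argument of $\varphi(t)$,
$$J_n(z)=\frac1{\sqrt{2\pi}}\int_{v^2\le n/\kappa}|\varphi(t)|^n\cos(n\theta(t)-tz)\,dv.$$
On this range,
$$e^{-v^2/2}\Big(1-\frac{v^4}{4n}\Big)\le\Big(1-\frac{v^2}{2n}\Big)^n\le|\varphi(t)|^n\le e^{-v^2/2+\kappa v^4/(6n)}\le e^{-v^2/3}.\tag{22}$$
The integrals $(2\pi)^{-1/2}\int v^{2j}e^{-v^2/3}dv=(2j-1)!!\,(3/2)^{j+1/2}$ are at most $2$, $9$ and $63$ for $j=1,2,3$.

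By (22), $|\varphi|^n\le e^{-v^2/2}+\frac{\kappa v^4}{6n}e^{-v^2/3}$. This gives the upper bound in (ii).

For the lower bound, note that $|\operatorname{Im}\varphi(t)|\le|t|^3\mathbb E|W|^3/6\le\sqrt\kappa\,\sigma^3|t|^3/6$. As $\operatorname{Re}\varphi\ge\frac12$, we get $|\theta(t)|\le\sqrt\kappa\,\sigma^3|t|^3/3$. Hence
$$\cos(n\theta-tz)\ge1-(n\theta)^2-t^2z^2\ge1-\frac{\kappa v^6}{9n}-\frac{v^2z^2}{n\sigma^2}.$$
Using (22) and $\mathbb P(G^2>n/\kappa)\le\kappa/n$, we conclude that
$$J_n(z)\ge1-\frac\kappa n-\frac3{4n}-\frac{7\kappa}n-\frac{2z^2}{n\sigma^2},$$
which proves (ii).

Part (iii) is the usual Edgeworth calculation [17, 10]. Replace $e^{-itz}$ in $J_n(z)$ by its Taylor polynomial of degree $2m+1$. By (22), the error is $O(z^{2m+2}n^{-m-1})$. In each coefficient of the resulting polynomial in $z$, the range $|v|>n^{1/7}$ contributes less than any power of $n$.

For some $c>0$, the function
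$$\varepsilon\mapsto\exp\{\varepsilon^{-2}\log\varphi(\varepsilon v/\sigma)+v^2/2\}$$
is analytic on $|\varepsilon|\le c(1+|v|)^{-3}$, and it is bounded there uniformly in $v$. Its Taylor coefficients are $\mathcal P_r(iv)$, where $\mathcal P_r$ is a real polynomial with the parity of $r$. Cauchy's estimates give, for $|v|\le n^{1/7}$ and large $n$,
$$\varphi(t)^n=e^{-v^2/2}\Big[\sum_{r=0}^{2m+1}n^{-r/2}\mathcal P_r(iv)+O\big(n^{-m-1}(1+|v|)^{6m+6}\big)\Big].$$
Integrate term by term, extending the Gaussian integrals to $\mathbb R$. The odd terms vanish, and (iii) follows with
$$\Gamma_j(z)=\sum_{l+r=2j}\frac{z^l}{l!\,\sigma^l}\,\mathbb E\big[(-iG)^l\,\mathcal P_r(iG)\big].$$
The formula for $\Gamma_1$ comes from
$$\mathcal P_0=1,\qquad\mathcal P_1(y)=\frac{\mu_3y^3}{6\sigma^3},\qquad\mathcal P_2(y)=\frac{(\kappa-3)y^4}{24}+\frac{\mu_3^2y^6}{72\sigma^6}.\qquad\square$$

*Proof of Lemma 2.5.* We use level sets of the characteristic function, in the manner of Halász [11]. Since $2\rho(t)^2=\mathbb E|e^{it(W-W')}-1|^2$, Minkowski's inequality gives $\rho(t'-t)\le\rho(t)+\rho(t')$.

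Let $B_r=\{t\ge t_0:\rho(t)\le r\}$ and $T=T(2r)$. If $T=\infty$, then $B_r$ is empty. Otherwise $B_r$ is covered by the intervals $[jT,(j+1)T)$, $j\ge1$.

Suppose that $t<t'$ lie in $B_r$ and in the same interval. Then $\rho(t'-t)\le2r$ and $t'-t<T$, so $t'-t<t_0$ by the definition of $T$. Lemma 2.4(i) now gives $t'-t\le\sqrt6\,r/\sigma$. Therefore
$$\int_{B_r}\frac{dt}{t^2}\le\frac{\sqrt6\,r}\sigma\sum_{j\ge1}\frac1{(jT)^2}=\frac{\pi^2r}{\sqrt6\,\sigma\,T(2r)^2}.$$
Insert the bound $|\varphi(t)|^n\le e^{-n\rho(t)^2/2}=\int_{\rho(t)}^\infty nre^{-nr^2/2}dr$ in (9) and interchange the integrals. This gives
$$\eta_n\le\frac{\pi^2\alpha\beta}{\sqrt6}\,\mathbb E\big[G^2\,T(2|G|/\sqrt n)^{-2}\big],$$
and the constant is less than $2$ because $\alpha\beta\le\frac14$.

We have $T(r)\ge t_0$, and $T(r)\to\infty$ as $r\downarrow0$. So $\eta_n\to0$ by dominated convergence. The last assertion follows from $T(r)\ge ar^{-b}$. $\square$

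*Proof of Lemma 2.6.* By summation by parts, it suffices to treat unweighted sums over subintervals of $[N,2N]$. We may assume $|t|\ge1$.

Van der Corput's theorem [18, Theorems 5.9, 5.11, 5.13] states the following. Let $k\ge2$ and $K=2^{k-1}$, and let $\Phi$ be a smooth real function with $\lambda\le|\Phi^{(k)}|\le C\lambda$ on an interval of length between $1$ and $N$. Then the sum of $e^{2\pi i\Phi(n)}$ over that interval is
$$O\big(N\lambda^{1/(2K-2)}+N^{1-2/K}\lambda^{-1/(2K-2)}\big),$$
with a constant depending only on $k$ and $C$. Shorter intervals and endpoints contribute $O(1)=O(N|t|^{-1/a})$.

Apply this to $2\pi\Phi(x)=\theta x-t\xi(x)$, for which $\lambda\asymp|t|N^{-k}$. If $|t|\le N$, take $k=2$. The sum divided by $N$ is then
$$O\big(|t|^{1/2}/N+|t|^{-1/2}\big)=O(|t|^{-1/2}).$$
Otherwise $N^{k-2}<|t|\le N^{k-1}$ for some $3\le k\le a+2$, and the sum divided by $N$ is
$$O\big(N^{-1/(2K-2)}+N^{-2/K+1/(K-1)}\big).$$
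Both exponents are negative because $K\ge4$. Only finitely many $k$ occur and $|t|\le N^a$, so this is $O(|t|^{-c_0})$ for some $c_0>0$. $\square$
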